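# A short proof of the Li–Hu–Wang convergence theorem for Gauss-Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Hu and Wang proved a semi-local convergence theorem for Gauss-Newton's method. It concerns systems that satisfy a residual condition with constant $\kappa<1$, and whose derivative has maximal rank at the initial point and satisfies a modified Lipschitz condition with $L$ average. We prove this theorem, with its original criterion and error estimates, from one inequality for a single step. Only calculus and textbook matrix facts are used. The same inequality yields their theorem on convergence balls. For $0<\kappa<1$ it gives a larger ball under the same hypotheses, and a criterion weaker than their explicit one.

**Keywords:** Gauss-Newton's method; Majorizing sequence; Convergence criterion; Convergence ball.

## 1 Introduction

Let $F:\Omega\subseteq\mathbb R^m\to\mathbb R^l$ have a continuous Fréchet derivative $DF$, and consider the equation
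$$F(x)=0. \tag{1.1}$$
When $DF(x)$ need not be invertible, Newton's method is replaced by Gauss-Newton's method
$$x_{n+1}=x_n-G(x_n),\qquad\text{where } G(x):=DF(x)^\dagger F(x), \tag{1.2}$$
and $\dagger$ denotes the Moore-Penrose inverse. The zeros of $G$ are the stationary points of $\|F\|^2$. A semi-local theorem predicts convergence from data around $x_0$, while a local theorem describes a ball of good initial points around a solution.

For Newton's method, the classical semi-local results are due to Kantorovich [8] and Smale [11]. Wang [13] unified them by means of Lipschitz conditions with $L$ average. For singular systems, Deuflhard and Heindl [3], Häußler [6] and Hu, Shen and Li [7] worked with the residual condition
$$\|DF(y)^\dagger(I-DF(x)DF(x)^\dagger)F(x)\|\le\kappa\|x-y\|\quad\text{for all }x,y\in\Omega, \tag{1.3}$$
where $0\le\kappa<1$. Li, Hu and Wang [9] combined these two lines of work. Their main result is the semi-local theorem [9, Theorem 3.1], from which they derive a convergence ball [9, Theorem 4.1].

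The proof in [9] studies the scalar majorizing iteration by differentiating its iteration map, with a separate argument at a degenerate endpoint. It then estimates the Taylor remainder through a monotonicity lemma of Wang for a quotient of integrals. Gonçalves and Oliveira [5] gave the simplest treatment known to us, using the majorant functions and invariant sets of Ferreira and Svaiter [4]. Their argument, which also addresses convergence rates, passes through nine intermediate statements. One of these is a quadratic comparison of linearization errors, whose proof is referred to [4]. Refined criteria were obtained by Argyros and Hilout [2] and by Argyros and George [1].

Here the proof is reduced to one lemma. Put $p(t)=1-\int_0^tL(u)\,du$. Under the rank and Lipschitz hypotheses, if $x$ is within distance $s$ of the center and the step from $x$ to $y$ has length at most $t-s$, then
$$p(t)\|G(y)\|\le p(s)(t-s)-\int_s^t\big(p(u)-\kappa p(t)\big)\,du. \tag{1.4}$$
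To prove (1.4), we compare $DF$ with $p$ point by point along the step, before integrating. This removes Wang's lemma and the quadratic comparison. We then write the majorizing function as an integral ending at its zero. The study of the scalar iteration becomes a single inequality, and the right side of (1.4) telescopes. No invariant sets or case distinctions are needed, and neither is the convergence of the majorizing sequence to the zero.

The argument is still a majorant argument, and its ingredients have precedents. The splitting of $F(y)$ into a Taylor remainder and a residual is that of [3, 6, 9]. The form in which we use the Lipschitz condition goes back to Zabrejko and Nguen [14]. The telescoping is a "first integral" in the sense of Ortega and Rheinboldt [10, Section 12.5]. Inequality (3.8) below is an integral form of the convexity estimate in [5, Proposition 5], and the closest earlier one-step statement is [5, Lemma 11]. Unlike that statement, (1.4) is not tied to a scalar iteration, so it can also be applied with $s,t$ measuring the length actually traveled.

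Section 2 fixes notation. Section 3 proves the theorem of Li, Hu and Wang (Theorem 3.1) and then a criterion that needs no majorizing sequence. Section 4 treats convergence balls, and Section 5 gives two special cases.

## 2 Preliminaries

Throughout, (1.3) is assumed, and $L$ is a positive nondecreasing function on $[0,R)$, where $0<R\le+\infty$. The function
$$p(t):=1-\int_0^tL(u)\,du$$
is continuous and strictly decreasing. For $0\le\lambda<1$ and $\beta>0$, define
$$r_\lambda:=\sup\{r\in(0,R):p(r)\ge\lambda\},\qquad b_\lambda:=\int_0^{r_\lambda}(p(u)-\lambda)\,du,$$
$$h_\lambda(t):=\beta-\int_0^t(p(u)-\lambda)\,du=\beta-(1-\lambda)t+\int_0^tL(u)(t-u)\,du,$$
and
$$t_{\lambda,0}:=0,\qquad t_{\lambda,n+1}:=t_{\lambda,n}+\frac{h_\lambda(t_{\lambda,n})}{p(t_{\lambda,n})}. \tag{2.1}$$
Since $p=-h_0'$, these are exactly the objects of [9, Section 2]. We have $r_\lambda\le r_0\le 1/L(0)$ and $p>\lambda$ on $[0,r_\lambda)$. Thus $h_\lambda$ decreases strictly from $\beta$ to $\beta-b_\lambda$ on $[0,r_\lambda]$. If $\beta\le b_\lambda$, it has a unique zero $t_\lambda^*$ there.

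Vectors carry the Euclidean norm and matrices the induced norm. Let $\sigma_k(A)$ be the $k$-th largest singular value of $A$. We use the following standard facts [12]:
$$\sigma_k(A)\ge\sigma_k(B)-\|A-B\|,\qquad \|A^\dagger\|=1/\sigma_k(A)\ \text{ if }\operatorname{rank}A=k\ge1, \tag{2.2}$$
$$A^TAA^\dagger=A^T,\qquad \ker A^\dagger=\ker A^T,\qquad \|A^\dagger A\|\le1. \tag{2.3}$$
The first is Weyl's inequality, and the others can be read off the singular value decomposition.

## 3 Convergence criterion of Gauss-Newton's method

Write $B(z,r)$ for an open ball and $\overline B(z,r)$ for its closure. The following definition collects the rank and Lipschitz hypotheses of [9].

**Definition 3.1.** A ball $B(z,r)\subseteq\Omega$ with $0<r\le r_0$ is *admissible* if

(i) $DF(z)\neq0$ and $\operatorname{rank}DF(x)\le\operatorname{rank}DF(z)$ for all $x\in B(z,r)$;

(ii) the modified $L$-average Lipschitz condition holds, that is, whenever $\|x-z\|+\|x'-x\|<r$,
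$$\|DF(z)^\dagger\|\,\|DF(x')-DF(x)\|\le\int_0^{\|x'-x\|}L(\|x-z\|+u)\,du. \tag{3.1}$$

**Lemma 3.1.** *Let $B(z,r)$ be admissible and $0\le s\le t<r$. Suppose that $\|x-z\|\le s$ and $\|G(x)\|\le t-s$. Then $y:=x-G(x)$ satisfies $\|y-z\|\le t$ and*
$$p(t)\|G(y)\|\le p(s)(t-s)-\int_s^t\big(p(u)-\kappa p(t)\big)\,du. \tag{3.2}$$

*Proof.* The bound $\|y-z\|\le t$ is the triangle inequality. Multiplying $F$ by a positive constant changes neither $G$ nor the hypotheses, so we may assume $\|DF(z)^\dagger\|=1$. Let $k=\operatorname{rank}DF(z)$. For $w\in B(z,r)$, (2.2) and (3.1) give
$$\sigma_k(DF(w))\ge1-\|DF(w)-DF(z)\|\ge p(\|w-z\|)>0.$$
By (i), $DF(w)$ therefore has rank exactly $k$, and
$$p(\|w-z\|)\,\|DF(w)^\dagger\|\le1. \tag{3.3}$$

Put $A=DF(x)$ and $v=y-x=-A^\dagger F(x)$. Since $L$ is positive and nondecreasing, (3.1) gives, for $0\le\theta\le1$,
$$\|DF(x+\theta v)-A\|\le\int_0^{\theta(t-s)}L(s+u)\,du=p(s)-p(s+\theta(t-s)). \tag{3.4}$$
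Apply $p(t)DF(y)^\dagger$ to the identity
$$F(y)=\int_0^1\big(DF(x+\theta v)-A\big)v\,d\theta+(I-AA^\dagger)F(x).$$
Estimating the first term by (3.3) and (3.4), and the second by (1.3), we get
$$p(t)\|G(y)\|\le\|v\|\int_0^1\big(p(s)-p(s+\theta(t-s))+\kappa p(t)\big)\,d\theta. \tag{3.5}$$
The integrand is nonnegative and $\|v\|\le t-s$, so (3.2) follows on substituting $u=s+\theta(t-s)$. ∎

We can now prove [9, Theorem 3.1]. The trivial case $G(x_0)=0$ is left aside, as it is there.

**Theorem 3.1** (Li, Hu and Wang). *Let $x_0\in\Omega$, $\beta:=\|G(x_0)\|>0$ and $0\le\lambda<1$. Suppose that*
$$\beta\le b_\lambda,\qquad\lambda\ge\kappa\Big(1-\int_0^\beta L(u)\,du\Big),\qquad\overline B(x_0,t_\lambda^*)\subseteq\Omega, \tag{3.6}$$
*and that $B(x_0,t_\lambda^*)$ is admissible. Then the sequence (1.2) is well defined and converges to a zero $x^*\in\overline B(x_0,t_\lambda^*)$ of $DF(\cdot)^\dagger F(\cdot)$. For all $n\ge0$,*
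$$\|x_{n+1}-x_n\|\le t_{\lambda,n+1}-t_{\lambda,n}\quad\text{and}\quad\|x_n-x^*\|\le t_\lambda^*-t_{\lambda,n}. \tag{3.7}$$

*Proof.* We write $h,t_n,t^*$ for $h_\lambda,t_{\lambda,n},t^*_\lambda$. Since $h(t^*)=0$ and $p$ is strictly decreasing,
$$0<h(t)=\int_t^{t^*}(p(u)-\lambda)\,du<p(t)(t^*-t)\quad\text{for }0\le t<t^*. \tag{3.8}$$
Hence (2.1) gives $0=t_0<t_1=\beta<t_2<\cdots<t^*$. We show by induction that
$$\|x_n-x_0\|\le t_n\quad\text{and}\quad\|G(x_n)\|\le t_{n+1}-t_n. \tag{3.9}$$
This is clear for $n=0$. Assume it for $n$, and apply Lemma 3.1 with $z=x_0$, $x=x_n$, $s=t_n$ and $t=t_{n+1}$. Then $\|x_{n+1}-x_0\|\le t_{n+1}$. Moreover, $p(t_n)(t_{n+1}-t_n)=h(t_n)$ and $\kappa p(t_{n+1})\le\kappa p(\beta)\le\lambda$, so
$$p(t_{n+1})\|G(x_{n+1})\|\le h(t_n)-\int_{t_n}^{t_{n+1}}(p(u)-\lambda)\,du=h(t_{n+1}). \tag{3.10}$$
Dividing by $p(t_{n+1})$ completes the induction.

The second inequality in (3.9) is the first estimate in (3.7). Summing it shows that $\{x_n\}$ converges to some $x^*\in\overline B(x_0,t^*)$ and gives the second estimate. Finally, by (2.3),
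$$DF(x_n)^TF(x_n)=DF(x_n)^TDF(x_n)(x_n-x_{n+1}). \tag{3.11}$$
In the limit $DF(x^*)^TF(x^*)=0$, which by (2.3) means $G(x^*)=0$. ∎

**Remark 3.1.** (a) Although it was not needed, $t_n\to t^*$, because $h(t_n)\le t_{n+1}-t_n\to0$.

(b) Keeping the factor $\|v\|$ in (3.5) multiplies the bound (3.10) by $\|G(x_n)\|/(t_{n+1}-t_n)$. Thus, for every $\kappa\in[0,1)$,
$$\|x_{n+2}-x_{n+1}\|\le\frac{t_{n+2}-t_{n+1}}{t_{n+1}-t_n}\,\|x_{n+1}-x_n\|.$$
For $\kappa=\lambda=0$ this is the additional estimate of [9, Theorem 3.2].

(c) The choice of Euclidean norms matters only for (3.3). The proof therefore works in any norms for which the perturbation bound [9, Proposition 2.1], on which the original proof relies, is valid.

The proof of the main theorem is now complete, and the rest of the paper records further uses of Lemma 3.1. If only convergence is wanted, both $\lambda$ and the majorizing sequence can be dropped, and $x_0$ need not be the center of the ball.

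**Theorem 3.2.** *Let $B(z,r)$ be admissible, with $\overline B(z,r)\subseteq\Omega$. Suppose that $s_0:=\|x_0-z\|<r$ and*
$$p(s_0)\|G(x_0)\|\le(1-\kappa)\int_{s_0}^rp(u)\,du. \tag{3.12}$$
*Then the sequence (1.2) is well defined and converges to a zero of $G$ in $\overline B(z,r)$.*

*Proof.* Put $s_{n+1}=s_n+\|G(x_n)\|$. We show by induction that $\|x_n-z\|\le s_n<r$ and
$$p(s_n)\|G(x_n)\|\le(1-\kappa)\int_{s_n}^rp(u)\,du.$$
Assume this for $n$. The right side is less than $p(s_n)(r-s_n)$, so $s_{n+1}<r$. Lemma 3.1, together with $p(s_{n+1})\le p(u)$ for $u\le s_{n+1}$, gives $\|x_{n+1}-z\|\le s_{n+1}$ and
$$p(s_{n+1})\|G(x_{n+1})\|\le p(s_n)\|G(x_n)\|-(1-\kappa)\int_{s_n}^{s_{n+1}}p(u)\,du.$$
This completes the induction. Hence $\sum_n\|x_{n+1}-x_n\|\le r-s_0$, and the limit is a zero of $G$ by (3.11). ∎

Taking $z=x_0$ gives the following criterion.

**Corollary 3.1.** *Let $B(x_0,r)$ be admissible, with $\overline B(x_0,r)\subseteq\Omega$. If $\beta:=\|G(x_0)\|\le(1-\kappa)\int_0^rp(u)\,du$, then (1.2) converges to a zero of $G$. For $r=r_0$ the criterion reads*
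$$\beta\le(1-\kappa)b_0. \tag{3.13}$$

**Remark 3.2.** The explicit criterion of [9, Corollary 3.1] is $\beta\le b_\kappa$, used on the ball of radius $t_\kappa^*$. Since $p-\kappa\le(1-\kappa)p$, it implies the criterion of Corollary 3.1 on that same ball. For $\kappa>0$ the inequality is strict on $(0,r_\kappa)$, so $b_\kappa<(1-\kappa)b_0$.

## 4 Convergence ball of Gauss-Newton's method

In this section $F(z)=0$ and $B(z,r_0)$ is admissible. Since Theorem 3.2 allows $x_0\ne z$, the Lipschitz condition need not be recentered at $x_0$ as in [9, Lemma 4.2]. It is enough to bound the first step. The following is [9, Lemma 4.1] in our notation.

**Lemma 4.1.** *If $s:=\|x_0-z\|<r_0$, then $p(s)\|G(x_0)\|\le\int_0^sp(u)\,du$.*

*Proof.* Normalize $\|DF(z)^\dagger\|=1$, and put $A=DF(x_0)$ and $v=x_0-z$. Then
$$G(x_0)=A^\dagger Av+A^\dagger\int_0^1\big(DF(z+\theta v)-A\big)v\,d\theta.$$
By (3.1), $\|DF(z+\theta v)-A\|\le p(\theta s)-p(s)$. With (2.3) and (3.3), this gives
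$$p(s)\|G(x_0)\|\le p(s)s+s\int_0^1\big(p(\theta s)-p(s)\big)\,d\theta=\int_0^sp(u)\,du.\qquad ∎$$

Define $\rho_\kappa\in(0,r_0)$ by
$$\int_0^{\rho_\kappa}p(u)\,du=\frac{1-\kappa}{2-\kappa}\,b_0. \tag{4.1}$$

**Theorem 4.1.** *Suppose that $F(z)=0$ and $B(z,r_0)$ is admissible. Then, for every $x_0\in B(z,\rho_\kappa)$, the sequence (1.2) converges to a zero of $G$.*

*Proof.* Let $s=\|x_0-z\|$. By (4.1), $\int_0^sp<(1-\kappa)\int_s^{r_0}p$. This remains true with some $r\in(s,r_0)$ in place of $r_0$. Lemma 4.1 then gives (3.12), and Theorem 3.2 applies on $B(z,r)$. ∎

**Remark 4.1.** The radius in [9, Theorem 4.1] is the zero $\hat r_\kappa\in(0,r_\kappa)$ of
$$\phi_\kappa(s)=b_\kappa-(2-\kappa)s+\kappa(r_\kappa-s)\int_0^sL(u)\,du+2\int_0^sL(u)(s-u)\,du.$$
In terms of $p$, for $0\le s<r_\kappa$,
$$\phi_\kappa(s)=\int_s^{r_\kappa}\big(p(u)-\kappa p(s)\big)\,du-\int_0^sp(u)\,du\le(1-\kappa)b_0-(2-\kappa)\int_0^sp(u)\,du,$$
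because $p(u)\le p(s)$ for $u\ge s$ and $r_\kappa\le r_0$. The inequality is strict if $\kappa>0$ and is an equality if $\kappa=0$. Taking $s=\hat r_\kappa$ shows that $\hat r_0=\rho_0$, and that $\hat r_\kappa<\rho_\kappa$ for $0<\kappa<1$. Thus Theorem 4.1 contains [9, Theorem 4.1].

## 5 Applications

In both cases below we assume (1.3), the inclusion $\overline B(z,r_0)\subseteq\Omega$, and the rank condition (i) of Definition 3.1 on $B(z,r_0)$.

### 5.1 Kantorovich type condition

Suppose that $\|DF(z)^\dagger\|\,DF$ is Lipschitz continuous on $B(z,1/L)$ with a constant modulus $L>0$. Then $p(t)=1-Lt$, $r_0=1/L$ and $b_0=1/(2L)$. By Corollary 3.1 and Theorem 4.1, the sequence (1.2) converges to a zero of $G$ if either
$$z=x_0\ \text{ and }\ \beta L\le\frac{1-\kappa}{2},\qquad\text{or}\qquad F(z)=0\ \text{ and }\ L\|x_0-z\|<1-\frac1{\sqrt{2-\kappa}}.$$
The threshold for $\beta L$ in [9, Theorem 5.1] is
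$$\frac{(1-\kappa)^2}{\kappa^2-\kappa+1+\sqrt{2\kappa^2-2\kappa+1}}.$$
For $0<\kappa<1$ it is smaller than $(1-\kappa)/2$, since its denominator exceeds $2(1-\kappa)$.

### 5.2 $\gamma$-condition

Let $z=x_0$, $\gamma>0$ and $L(u)=2\gamma/(1-\gamma u)^3$ on $[0,1/\gamma)$. Then $r_0=(2-\sqrt2)/(2\gamma)$ and $b_0=(3-2\sqrt2)/\gamma$. Suppose that $F$ is twice continuously differentiable and
$$\|DF(x_0)^\dagger\|\,\|D^2F(x)\|\le L(\|x-x_0\|)\quad\text{for all }x\in B(x_0,r_0).$$
Integration along segments gives (3.1), and the criterion (3.13) becomes
$$\beta\gamma\le(1-\kappa)(3-2\sqrt2).$$
The threshold in [9, Theorem 5.3] is $3-\kappa-2\sqrt{2-\kappa}$. For $\kappa=1/2$ the two values are $0.0857\cdots$ and $0.0505\cdots$, respectively.

### 5.3 Concluding remark

Inequality (3.2) was applied to two choices of $s$ and $t$. The majorizing sequence gives the theorem of Li, Hu and Wang with its error estimates. The length traveled gives the criterion (3.13) and the convergence ball. We do not claim the estimates (3.7) under (3.13) alone. Nor do we claim that, for general $L$, (3.13) is weaker than (3.6) with the smallest permitted $\lambda$, or than the criteria of [1, 2].
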